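# Sharp Signal Thresholds for Model Form Identification in High-Dimensional Functional Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear regression on many functional predictors, each coefficient may be null, simple (a member of a given finite-dimensional space), or complex. We study how strong the effects must be for all three types to be identified exactly when the Gaussian design has an unknown covariance. Under a sparse Riesz condition, and when the number of predictors is at most quasi-polynomial in the sample size $n$, we determine the minimax thresholds up to powers of $\log n$. When complex effects are numerous, these thresholds are not powers of $n$. They contain a factor $\exp(-c\sqrt{\log n})$, and we find the exact constant $c$, which differs between simple and complex effects and depends on the condition number of the design. A polynomial-time procedure attains the thresholds without an irrepresentable condition. Its guarantee extends to ultra-high dimensions and requires polynomially weaker signals than the existing guarantee for this problem.

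## 1. Introduction

Recordings from many sensors are often related to a scalar outcome through the functional linear model

$$Y=\sum_{j=1}^p\langle X_j,\beta_j\rangle_2+\varepsilon ,\tag{1}$$

where the $X_j$ are random curves in $\mathbb L_2[0,1]$ and $n$ independent copies of $(X,Y)$ are observed. As in Cai and Yuan (2012), $\beta_j$ belongs to a reproducing kernel Hilbert space $\mathbb H_j$. Write $\mathbb H_j=\mathbb H_{0j}\oplus\mathbb H_{1j}$, where the finite-dimensional space $\mathbb H_{0j}$ holds the interpretable shapes. Model form identification asks for the simple set $\mathcal S_0=\{j:0\ne\beta_j\in\mathbb H_{0j}\}$ and the complex set $\mathcal S_1=\{j:\beta_j\notin\mathbb H_{0j}\}$. Its analogue for scalar covariates was studied by Zhang, Cheng and Liu (2011).

Guo, Li and Du (2026), henceforth GLD, posed this problem and solved it with two passes of the functional elastic-net of Guo, Li and Hsing (2023). Suppose there are $q$ nonzero effects, of which $q_1$ are complex. The main theorem of GLD assumes two irrepresentable conditions, two diagonal dominance conditions, and $q\lesssim\sqrt n$. It needs squared signals of order at least $q/\sqrt n+\sqrt{\log(p-q)/n}$, and squared complex departures of order at least $q_1/\sqrt n$. Wu, Luo and Zhang (2026) later gave sufficient conditions for variable selection in generalized functional linear models. The lower bounds in this line of work concern prediction rather than identification.

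In white noise additive models, selection is possible at essentially the nonparametric testing rate (Ingster, 1993; Butucea and Stepanova, 2017). An unknown design adds a second obstacle. About $n/q_1$ coordinates of each complex effect can be fitted. If the eigenvalues decay like $d^{-2r}$, the remaining coordinates can carry variance

$$B=q_1(q_1/n)^{2r},$$

and they can be correlated with any other predictor. For dense regression with unknown covariance, Verzelen and Gassiat (2018) proved impossibility results of this kind, and Kong and Valiant (2018) showed that polynomial approximation gives partial access to more than $n$ coordinates. Aronow and Lopatto (2026) obtain stretched-exponential bounds in a different problem, variance estimation under rough design.

This paper makes three contributions.

1. We give a polynomial-time procedure that needs no irrepresentable or diagonal dominance condition. It allows $q$ to be nearly $n/\log p$ and lowers the signal requirements of GLD by powers of $n$.
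2. We show that identification is possible below the level $B$, by a factor $\exp(-c\sqrt{\log n})$ with an explicit $c$.
3. We prove a lower bound with the same $c$, for simple and for complex effects.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains an example and all proofs.

## 2. Methodology

Let $\mathbb H_j$ be infinite-dimensional with a continuous kernel, and let $1\le\dim\mathbb H_{0j}\le M_0$. The integral operator $\mathscr K_j$ of the kernel satisfies $\langle X_j,h\rangle_2=\langle\mathscr K_jX_j,h\rangle_{\mathbb H_j}$.

The procedure uses a smoothness index $r\ge1/2$, design bounds $0<a<1<b$, and sparsity bounds $1\le q_1\le q\le p$. For $c=0,1,2$ it also uses a signal level $G_c$, a dimension $m_c$ and a depth $k_c$, which are specified in (4). Put $\ell=\log n$ and $k_*=\max_ck_c$. Define $w$, $z\in(0,1)$ and $d_i$ by

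$$w=\frac{b-a}2+\frac{2b}{\ell},\qquad z+\frac1z=\frac{a+b}{w},\qquad d_i=\Big\lceil\frac{n\,z^{-i/r}}{q_1\ell^{12}}\Big\rceil .$$

Let $T_0,T_1$ be the least integers with $z^{T_0}\le n^{-r-1}$ and $z^{T_1}\le\ell^{-2}$. Divide the sample into batches of size $n_b=\lfloor n/\ell^5\rfloor$. No batch is used twice.

### 2.1 Scores

For each $j$, list a basis of $\mathbb H_{0j}$, followed by the functions $\mathscr K_jX_{ij}$, $i\le d_{k_*}$, from the first batch. Apply Gram–Schmidt in the inner product $n_b^{-1}\sum_i\langle X_{ij},f\rangle_2\langle X_{ij},h\rangle_2$ of the second batch, discarding null vectors. This gives functions $\phi_{jl}$ and scores $\xi_{jl}=\langle X_j,\phi_{jl}\rangle_2$, which we collect in a vector $\xi$.

Let $I_j(d)$ index the scores that come from $\mathbb H_{0j}$ and the first $d$ curves. Thus $I_j(0)$ indexes the simple component.

### 2.2 An Iteration on Growing Sieves

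A *working model* is a pair $A_1\subset A\subset\{1,\dots,p\}$. A *run of depth $k$* has $T=T_0+k+T_1$ steps, and step $t$ has level $i(t)=\min\{(t-T_0)_+,k\}$. Let $P_t$ be the coordinate projection onto

$$\bigcup_{j\in A}I_j(0)\ \cup\ \bigcup_{j\in A_1}I_j(d_{i(t)}).$$

Start from $x_0=x_{-1}=0$, and use a new batch at each step to compute

$$x_t=x_{t-1}+z^2(x_{t-1}-x_{t-2})+\frac{2z}{w}P_t\widehat\nabla_t,\qquad \widehat\nabla_t=\frac1{n_b}\sum_i\xi_i\,(Y_i-\xi_i^\top x_{t-1}).\tag{2}$$

The run returns $x_T$ and $\widehat\nabla_{T+1}$. From two independent runs and an index set $I$, form

$$\mathsf{Grad}(I)=\langle\widehat\nabla_{T+1,I},\widehat\nabla'_{T+1,I}\rangle,\qquad \mathsf{Coef}(I)=\langle x_{T,I},x'_{T,I}\rangle .$$

**Remark 1.** Recursion (2) is the heavy-ball method of Polyak (1964), run from coarse to fine spaces as in cascadic multigrid (Bornemann and Deuflhard, 1996). The later sieves may have more than $n$ coordinates, so $x_T$ need not be a good estimator. Its low-dimensional projections remain accurate. Roughly, $k$ levels multiply their squared bias by $z^{2k}$ and their variance by $z^{-k^2/(2r)}$. Using different resolutions for different orders of bias correction is an idea of Robins et al. (2015).

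### 2.3 Step-One (Screening)

Start with $A=A_1=\emptyset$. Three types of move are available.

| Type | Candidates | Index set $I$ | Action |
|---|---|---|---|
| 0 | $j\notin A$ | $I_j(0)$ | add $j$ to $A$ |
| 1 | $j\notin A$ | $I_j(m_1)$ | add $j$ to $A$ and $A_1$ |
| 2 | $j\in A\setminus A_1$ | $I_j(m_2)\setminus I_j(0)$ | add $j$ to $A_1$ |

For each stage $k=0,\dots,k_*$, perform $\lfloor\ell^2\rfloor$ rounds. In a round, make two runs of depth $k$ and rank the moves of each type by $\mathsf{Grad}(I)$. Carry out the $q$ largest moves of type 0 and the $q_1$ largest of each other type, or all of them if there are fewer. Adding many large gradient blocks at once is familiar from greedy pursuit (Needell and Tropp, 2009).

### 2.4 Step-Two (Model Form Identification)

On the final working model, compute $\mathsf{Coef}_2$ from two runs of depth $k_2$, and $\mathsf{Coef}_0$ from two runs of depth $k_0$. Return

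$$\widehat{\mathcal S}_1=\big\{j\in A_1:\mathsf{Coef}_2\big(I_j(m_2)\setminus I_j(0)\big)>G_2^2/4\big\},$$

$$\widehat{\mathcal S}_0=\big\{j\in A\setminus\widehat{\mathcal S}_1:\mathsf{Coef}_0\big(I_j(0)\big)>G_0^2/4\big\}.$$

Once the inner products in Section 2.1 are available, the number of arithmetic operations is polynomial in $n$ and $p$.

## 3. Theory

### 3.1 Notation and Preliminaries

The vector $X$ is centered Gaussian, and $\varepsilon\sim N(0,\sigma^2)$ is independent of it. Let $\mathscr T_j$ be the covariance operator of $\mathscr K_jX_j$ in $\mathbb H_j$, and put $\|h\|_{(j)}^2=\mathbb E\langle X_j,h\rangle_2^2$. The numbers $r,a,b,M_0$ and $\tau\ge2$ are fixed, and all constants depend only on them. Define

$$\rho=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad L_0(u)=\log_+\frac{nB}{u},\qquad L_1(u)=\log_+\frac{nB}{u+\sqrt u\,B^{-1/(4r)}},$$

where $\log_+=\max(\log,0)$. The thresholds are

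$$\Gamma_0(u)=\frac un+Be^{-\sqrt{8r\rho L_0(u)}},\qquad \Gamma_1(u)=\frac un+\Big(\frac{\sqrt u}{n}\Big)^{\frac{4r}{4r+1}}+Be^{-\sqrt{8r\rho L_1(u)}}.\tag{3}$$

### 3.2 Selection Consistency

We work under three conditions.

**Condition 1.** We have $\sigma\le1$. For all $j$ and $\lambda>0$, $\|\beta_j\|_{\mathbb H_j}\le1$ and $\operatorname{tr}\{\mathscr T_j(\mathscr T_j+\lambda)^{-1}\}\le\tau\lambda^{-1/(2r)}$.

**Condition 2.** Whenever at most $q\ell^4$ of the functions $h_j\in\mathbb H_j$ are nonzero,
$$a\sum_j\|h_j\|_{(j)}^2\le\mathbb E\Big(\sum_j\langle X_j,h_j\rangle_2\Big)^2\le b\sum_j\|h_j\|_{(j)}^2 .$$

**Condition 3.** We have $|\mathcal S_0|+|\mathcal S_1|\le q$ and $|\mathcal S_1|\le q_1$. For $j\in\mathcal S_0$, $\|\beta_j\|_{(j)}\ge G_0$. For $j\in\mathcal S_1$, $\|\beta_j\|_{(j)}\ge G_1$ and $\inf_{h\in\mathbb H_{0j}}\|\beta_j-h\|_{(j)}\ge G_2$.

**Remark 2.** **(i)** Any known bounds on $\sigma$ and $\|\beta_j\|_{\mathbb H_j}$ reduce to Condition 1 by rescaling $Y$. The trace bound of GLD implies its spectral part with $r=1/2$. Eigenvalues of order $d^{-2r}$ imply it for $r>1/2$.

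**(ii)** Condition 2 is a functional form of the sparse Riesz condition (Zhang and Huang, 2008), and $b/a$ may be any constant. Unlike the conditions of GLD, it also restricts correlation among null predictors, so the two sets of assumptions are not nested. Appendix A compares them.

**(iii)** GLD measure a complex departure after projecting out the simple scores of all active predictors. Their measure is at most the infimum in Condition 3, so a lower bound on theirs implies the same bound on ours.

Fix $\delta\in(0,1)$, and put $u=\log(np/\delta)$ and $\bar u=\log(n/\delta)$. Associate the types $c=0,1,2$ with the pairs $(i,u_c)=(0,u),(1,u),(1,\bar u)$. For a constant $C_*$, set

$$\begin{gathered}G_c^2=\ell^{C_*}\Gamma_i(u_c),\qquad y_c=\sqrt{2rL_i(u_c)/\rho},\qquad k_c=\lfloor y_c-T_1-6r-1\rfloor_+,\\ m_0=0,\qquad m_c=\lceil\ell u_c+(\ell/G_c)^{1/r}\rceil\quad(c=1,2).\end{gathered}\tag{4}$$

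**Theorem 1.** *There are constants $C_*$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $B\le1$ and $qu\le n\ell^{-C_*}$. If Conditions 1–3 hold with*
$$G_0^2=\ell^{C_*}\Gamma_0(u),\qquad G_1^2=\ell^{C_*}\Gamma_1(u),\qquad G_2^2=\ell^{C_*}\Gamma_1(\bar u),$$
*then the procedure of Section 2 satisfies*
$$\Pr\big(\widehat{\mathcal S}_0=\mathcal S_0,\ \widehat{\mathcal S}_1=\mathcal S_1\big)\ge1-\delta .$$

**Remark 3.** **(i)** The number of simple effects does not enter the thresholds. The restriction $B\le1$ means $q_1\le n^{2r/(2r+1)}$, which contains the range $q_1\le\sqrt n$.

**(ii)** Assume only the trace bound, so that $r=1/2$, and take $\delta=1/n$. Then $\Gamma_0(u)\le\Gamma_1(u)\le u/n+(u/n^2)^{1/3}+q_1^2/n$. GLD single out the regime $\log p\asymp n^{1-2\varsigma}$, $q\asymp n^\varsigma$, $0<\varsigma<1/4$. Up to logarithms, the sufficient squared signals there are as follows.

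| | Nonzero effects | Complex departures |
|---|---|---|
| GLD | $n^{-\varsigma}$ | $n^{\varsigma-1/2}$ |
| Theorem 1 | $n^{-2\varsigma}$ | $n^{-2/3}+n^{2\varsigma-1}$ |

### 3.3 Minimax Optimality

**Theorem 2.** *There are constants $C^*$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $1\le q_1\le q\le p$, $B\le1$ and $G_0,G_1,G_2\le1/2$. If*
$$G_0^2\le\ell^{-C^*}\Gamma_0(1)\qquad\text{or}\qquad\max(G_1^2,G_2^2)\le\ell^{-C^*}\Gamma_1(1),$$
*then every estimator of $(\mathcal S_0,\mathcal S_1)$ errs with probability at least $1/4$ under some model satisfying Conditions 1–3.*

Since $L_i(u)\ge L_i(1)-\log u$, we have $\Gamma_i(u)\le Cu\,\Gamma_i(1)$ for $u\ge1$. The two theorems therefore match up to powers of $\log(np)$. Substituting a power of $n$ for $q_1$ gives the following statement.

**Corollary 1.** *Let $\log p\le\ell^{O(1)}$ and $q\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Let $q_1\asymp n^\varsigma$ with $\kappa=2r-(2r+1)\varsigma>0$. Up to powers of $\log n$, the minimax squared signal strengths for exact identification are*

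$$\text{simple effects:}\qquad n^{-1}+n^{-\kappa}\exp\Big\{-\sqrt{8r\rho\,(1-\kappa)_+\log n}\Big\},$$

$$\text{complex effects:}\qquad n^{-\frac{4r}{4r+1}}+n^{-\kappa}\exp\Big\{-\sqrt{2\rho\,\{4r-(4r+1)\kappa\}_+\log n}\Big\}.$$

**Remark 4.** The parametric rate for simple effects persists exactly when $\kappa\ge1$. The testing rate for complex effects persists exactly when $\kappa\ge4r/(4r+1)$. Beyond these boundaries, any change in $b/a$ changes the corresponding threshold by more than every power of $\log n$.

## 4. Discussion

The unfitted parts of the complex effects limit form identification, but at a level below their total variance $B$. The gap is governed by $\rho$. In the upper bound, $e^{-\rho}$ is the contraction factor of an optimal first-order method. In the lower bound, it is the decay factor of the inverse of a tridiagonal matrix.

Several questions remain. The logarithmic powers are large and have not been optimized, so the procedure is of theoretical interest in its present form. It uses $r,a,b,q,q_1$ as inputs, and we do not prove adaptation. When $\log p$ is a power of $n$, Theorem 1 applies, but Theorem 2 does not show that its dependence on $\log p$ is optimal. The case $B>1$ is not treated.

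## Appendix

### A. An Illustrative Example for the Technical Conditions

Consider the separable design $\mathbb E(X_j\otimes X_{j'})=\varrho^{|j-j'|}\mathscr C$. GLD verify their correlation conditions for $\varrho<1/3$. The spectrum of the matrix $(\varrho^{|j-j'|})$ lies between $a=(1-\varrho)/(1+\varrho)$ and $b=1/a$. Hence Condition 2 holds for every $\varrho\in(0,1)$, with $\rho=\log(1/\varrho)$.

Theorem 1 is also useful when null predictors are collinear. Let $\mathscr T$ be the covariance operator of the active transformed predictors, and let $\mathscr Q$ be its block diagonal. Suppose the assumptions for the first step of GLD hold, with their diagonal dominance bound uniform in $\lambda$:
$$\|(\mathscr T-\mathscr Q)(\mathscr Q+\lambda)^{-1}\|_{\infty,\infty}\le\aleph<1\qquad\text{for all }\lambda>0 .$$
This operator is similar to the self-adjoint operator $(\mathscr Q+\lambda)^{-1/2}(\mathscr T-\mathscr Q)(\mathscr Q+\lambda)^{-1/2}$, whose norm is therefore at most $\aleph$. Letting $\lambda\to0$ gives Condition 2 on the active set, with $a=1-\aleph$ and $b=1+\aleph$. One may thus run their first step on half of the data and apply Theorem 1 to the selected predictors on the other half. Their Conditions 6–8 are then unnecessary.

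### B. Technical Proofs

Throughout, $n$ is sufficiently large and $C$ is a constant that may change from line to line. We use three known results.

**(F1)** (Koltchinskii and Lounici, 2017.) Let $\widehat\Sigma$ be the sample covariance of $d$ independent centered Gaussian vectors in a Hilbert space, with covariance $\Sigma$ and $\|\Sigma\|\le2$. If $t\ge1$ and $\operatorname{tr}\Sigma+t\le d$, then $\|\widehat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+t)/d}$ with probability at least $1-e^{-t}$.

**(F2)** (Bakry and Émery, 1985; Otto and Villani, 2000.) If $\pi\propto e^{-V}$ on a convex body and $\nabla^2V\succeq I/2$, then the Wasserstein distance satisfies $W_2^2(\pi',\pi)\le4\,\mathbb E_{\pi'}\|\nabla\log(d\pi'/d\pi)\|^2$.

**(F3)** (Hypercontractivity; see O'Donnell, 2014.) For $f$ on the uniform cube $\{\pm1\}^N$ and $0<\vartheta\le1$, we have $\sum_S\vartheta^{|S|}\hat f(S)^2\le\|f\|_{1+\vartheta}^2$.

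#### B.1. Lemmas for Theorem 1

Define
$$\Delta_k=\ell^{24r+1}Bz^{2k},\qquad\Pi_k=z^{-\{k(k+1)/2+kT_1\}/r},\qquad\nu_c=\sqrt{u_c(M_0+m_c+u_c)},$$
and put $C_0=24r+11$ and $C_1=C_0+24r+3$.

**Lemma 1.** *If $C_*\ge12$ is large enough, then for $c=0,1,2$:*

*(a) $k_c\le C\sqrt\ell$, $m_c\le d_0$ and $d_{k_c}\le Cn/\ell^{12}$;*

*(b) $\ell\Delta_{k_c}\le G_c^2$;*

*(c) $\ell^{C_1}\Pi_{k_c}\nu_c/n\le G_c^2$;*

*(d) $\ell^{C_1}(q\nu_0+q_1\nu_1+q_1\nu_2)\le n$.*

*Proof.* Write $\Gamma,L,y,k$ for the quantities of type $c$. Then $\Gamma\ge Be^{-2\rho y}$ and $\rho-C/\ell\le\log(1/z)\le\rho$. Because $nB\le q_1^{2r+1}$, we have $y^2\le C\log q_1$, and hence $e^{2\rho y}\le Cq_1$. This gives $z^{-k/r}\le Cq_1$ and $G_c^2\ge\ell^{C_*}(q_1/n)^{2r}/C$. Together with $qu\le n\ell^{-C_*}$, these bounds prove (a).

Part (d) follows from $q\nu_0\le Cqu$ and, for $c=1,2$, from $q_1\nu_c\le C\sqrt{qu\cdot q_1d_0}\le C\sqrt{qun}$.

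For (b), the inequality $k\ge y-T_1-6r-2$ gives $z^{2k}\le C\ell^4e^{-2\rho y}$.

For (c), let $\psi(s)=u$ if $c=0$, and $\psi(s)=u_c+\sqrt{u_c}\,s^{-1/(4r)}$ otherwise. Since $\nu_c\le C\ell\,\psi(\Gamma)$, it suffices to show that $\Pi_k\le2n\Gamma/\psi(\Gamma)$. If $k=0$, this follows from the terms of (3) that do not involve $B$. If $k\ge1$, then $k+T_1+1\le y-6r$, so
$$\log\Pi_k\le\frac{\rho}{2r}(k+T_1+1)^2\le\frac{\rho}{2r}\,y(y-6r)=L-3\rho y .$$
The function $s/\psi(s)$ is increasing, and $\psi(Be^{-2\rho y})\le e^{\rho y}\psi(B)$. Hence $n\Gamma/\psi(\Gamma)\ge e^{L-3\rho y}$. ∎

By (a), every working model that occurs has $|A|\le q\ell^3$ and $|A_1|\le q_1\ell^3$. Also $T\le C\ell$, and fewer than $\ell^5$ batches are used.

Write $g_j=\langle X_j,\beta_j\rangle_2$ and $g=\sum_jg_j$. Let $\|\cdot\|_P$ be the $L^2$ norm with respect to a new observation.

**Lemma 2.** *With probability at least $1-\delta/2$, the first two batches have the following properties.*

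*(a) For every $j$, the scores of predictor $j$ have covariance spectrum in $[1-1/\ell,1+1/\ell]$, and every discarded vector has $\|\cdot\|_{(j)}$-norm zero.*

*(b) For $j\in\mathcal S_1$ and $\ell\bar u\le d\le d_{k_*}$, the squared $\|\cdot\|_P$-distance from $g_j$ to the span of $\xi_{I_j(d)}$ is at most $Cd^{-2r}$.*

*Proof.* Given the first batch, the functions listed for predictor $j$ generate a Gaussian space of dimension at most $M_0+d_{k_*}$. By (F1) with $t=3u$, the empirical and population squared norms on this space agree within a factor $1+O(\ell^{-3})$. This proves (a).

For (b), apply (F1) with $t=3\bar u$ to the first $d$ copies of $(\mathscr T_j+\lambda)^{-1/2}\mathscr K_jX_j$, where $\lambda$ is a large constant times $d^{-2r}$. Condition 1 gives $\mathscr T_j\preceq\widehat{\mathscr T}_j+(\mathscr T_j+\lambda)/2$. Let $f$ be $\beta_j$ minus its $\mathbb H_j$-projection onto the span of $\mathscr K_jX_{1j},\dots,\mathscr K_jX_{dj}$. Then $\widehat{\mathscr T}_jf=0$ and $\|f\|_{\mathbb H_j}\le1$, so $\|f\|_{(j)}^2\le\lambda$.

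The total failure probability is at most $pe^{-3u}+n^2e^{-3\bar u}\le\delta/2$. ∎

From now on we fix the first two batches on this event. By Condition 2, on any $q\ell^4$ predictors the matrix $\Sigma=\operatorname{Cov}(\xi)$ has spectrum in $[a-b/\ell,\,b+b/\ell]\subset[a/2,2b]$.

For a working model, define the *missing energy* $e=\sum_je_j$ by
$$e_j=\|\beta_j\|_{(j)}^2\ \ (j\notin A),\qquad e_j=\inf_{h\in\mathbb H_{0j}}\|\beta_j-h\|_{(j)}^2\ \ (j\in A\setminus A_1),\qquad e_j=0\ \ (j\in A_1).$$
Let $x_t^*$ minimize $\|g-\xi^\top x\|_P^2$ over the range of $P_t$, and let $R_t$ be the minimum. Condition 2 and Lemma 2(b) give

$$ae\le R_t\le be+\Delta_{i(t)} .\tag{5}$$

Taking $\lambda=\|\mathscr T_j\|$ in Condition 1 shows that $\|\mathscr T_j\|\le C$, so $\|g\|_P^2\le Cq$. Let $\bar x_t$ be the iterates of (2) with population gradients in place of $\widehat\nabla_t$.

**Lemma 3.** *Fix $k\le k_*$ and a working model with $|A|\le q\ell^3$ and $|A_1|\le q_1\ell^3$.*

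*(a) We have $\|\bar x_T-x_T^*\|^2\le(e+\Delta_k)/\ell$.*

*(b) Let $I$ consist of at most $M_0+m_c$ scores of one predictor, and put $\mu(I)=\operatorname{Cov}(\xi_I,Y-\xi^\top\bar x_T)$. With probability at least $1-\ell^2\exp(-3u_c)$,*
$$\big|\mathsf{Grad}(I)-\|\mu(I)\|^2\big|\le\tfrac12\|\mu(I)\|^2+E_c,\qquad E_c=\ell^{C_0}(1+e)\Pi_k\nu_c/n .$$
*The same statement holds for $\mathsf{Coef}(I)$, with $\bar x_{T,I}$ in place of $\mu(I)$.*

*Proof.* **Part 1: a norm common to all sieves.** On the scores of the predictors in $A$, let $J=\{(a+b)/2-\Sigma\}/w$. Then $\|J\|\le1-1/\ell$ and $1+z^2-(2z/w)\Sigma=2zJ$. Define
$$\mathcal N(x,y)^2=\|x\|^2-2z\langle x,Jy\rangle+z^2\|y\|^2 .$$
This is a norm on pairs, with $\ell^{-1/2}\|x\|\le\mathcal N(x,y)\le\|x\|+\|y\|$.

Suppose $x,y$ lie in the range of $P_t$, and let $x^+=2zP_tJx-z^2y$. Then

$$\mathcal N(x^+,x)^2=\langle x^+,x^+-2zP_tJx\rangle+z^2\|x\|^2=z^2\big(\|x\|^2-\langle x^+,y\rangle\big)=z^2\mathcal N(x,y)^2 .\tag{6}$$

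The ranges of the $P_t$ increase with $t$, so (6) applies at every step.

**Part 2: bias.** The projected population gradient at $x$ is $P_t\Sigma(x_t^*-x)$. Put $x_0^*=x_1^*$ and $N_t=\mathcal N(\bar x_t-x_t^*,\bar x_{t-1}-x_t^*)$. Then $N_0\le C\sqrt q$, and (6) gives
$$N_t\le z\big(N_{t-1}+2\|x_t^*-x_{t-1}^*\|\big).$$
The last term vanishes unless $t=T_0+i$ with $1\le i\le k$. In that case (5) bounds it by $C\sqrt{R_{t-1}}\le C(\sqrt e+\sqrt{\Delta_i})$. Summing, and using $z^{T_0}\sqrt q\le\sqrt B$, we get

$$N_t\le C\big(z^t\sqrt q+\sqrt e+\sqrt{\Delta_0}\big),\qquad N_T\le Cz^{T_1}\big\{\sqrt e+(k+1)\sqrt{\Delta_k}\big\}.\tag{7}$$

The second bound proves (a), since $z^{T_1}\le\ell^{-2}$ and $k\le C\sqrt\ell$.

**Part 3: growth of the residual.** Let $\zeta_t$ be $\widehat\nabla_t$ minus its conditional mean given the past, and let $s_t=\|Y-\xi^\top x_t\|_P$. Let $M$ be a fixed matrix of rank at most $m$ acting on the scores of at most $q\ell^4$ predictors. With conditional probability at least $1-3\exp(-3u_c)$,

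$$\|M\zeta_t\|\le C\|M\|\,s_{t-1}\sqrt{(m+u_c)/n_b}.\tag{8}$$

To see this, regress $\xi$ on the Gaussian residual $\tilde Y=Y-\xi^\top x_{t-1}$. This gives
$$\zeta_t=\operatorname{Cov}(\xi,\tilde Y)\,(\chi^2_{n_b}/n_b-1)+n_b^{-1}\sum_i\xi_i'\tilde Y_i,$$
with $\xi'$ independent of $\tilde Y$. On the coordinates concerned, the covariance vector has norm at most $Cs_{t-1}$. Given the $\tilde Y_i$, the last sum is Gaussian with covariance at most $2b\,n_b^{-2}\sum_i\tilde Y_i^2$ times the identity. Chi-square tail bounds and $u_c\le n_b$ now give (8).

By linearity and (6),

$$x_t-\bar x_t=\frac{2z}{w}\sum_{t'\le t}\Phi_{t,t'}P_{t'}\zeta_{t'},\qquad\|\Phi_{t,t'}\|\le\sqrt\ell\,z^{t-t'},\tag{9}$$

where the matrices $\Phi_{t,t'}$ are nonrandom. By (5) and (7),
$$\|Y-\xi^\top\bar x_t\|_P\le\omega_t:=C\sqrt\ell\,\big(z^t\sqrt q+1+\sqrt e+\sqrt{\Delta_0}\big).$$
Apply (8) with $M=P_t$, noting that $\operatorname{rank}P_t+u\le Cn\ell^{-9}z^{-i(t)/r}$. Since $z^{t-t'}\omega_{t'-1}\le\omega_t/z$, we obtain
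$$\frac{s_t}{\omega_t}\le1+\sum_{t'\le t}C\ell^{-3/2}z^{-i(t')/(2r)}\,\frac{s_{t'-1}}{\omega_{t'-1}} .$$
Now $T\le C\ell$ and $\sum_{t\le T}i(t)=k(k+1)/2+kT_1$. The discrete Gronwall inequality therefore yields

$$s_t\le\omega_t\prod_{t'\le T}\big\{1+C\ell^{-3/2}z^{-i(t')/(2r)}\big\}\le2\omega_t\sqrt{\Pi_k}.\tag{10}$$

**Part 4: the two statistics.** For $\mathsf{Grad}$, the error of one run is
$$\eta=\widehat\nabla_{T+1,I}-\mu(I)=\zeta_{T+1,I}-\{\Sigma(x_T-\bar x_T)\}_I .$$
For $\mathsf{Coef}$ it is $\eta=(x_T-\bar x_T)_I$. Let $M$ be fixed, with $\|M\|\le1$ and rank at most $m$. Expand $M\eta$ by (9), and bound each term by (8) and (10). Since $\Delta_0\le\ell^{24r+1}$, outside an event of probability $C\ell\exp(-3u_c)$ we have
$$\|M\eta\|^2\le CT^2\ell\,\omega_T^2\,\Pi_k\frac{m+u_c}{n_b}\le v\,(m+u_c),\qquad v=C\ell^{24r+10}(1+e)\Pi_k/n .$$

Let $\mu$ denote the center of the statistic, that is, $\mu(I)$ or $\bar x_{T,I}$. The statistic minus $\|\mu\|^2$ equals $\langle\mu,\eta\rangle+\langle\mu,\eta'\rangle+\langle\eta,\eta'\rangle$. Apply the last display with $m=1$ to the first two terms. For the third, bound $\|\eta'\|$ with $m=M_0+m_c$, then condition on the second run and use $m=1$. The absolute value of the sum is at most
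$$2\|\mu\|\sqrt{v(1+u_c)}+v\sqrt{(1+u_c)(M_0+m_c+u_c)}\le\tfrac12\|\mu\|^2+Cv\nu_c .$$
This proves (b). ∎

#### B.2. Proof of Theorem 1

Each working model depends only on earlier batches. A round examines at most $2p$ moves of types 0 and 1, and at most $n$ moves of type 2. By a union bound, with probability at least $1-\delta/2$, Lemma 3(b) holds for every statistic used in either step. We work on this event.

Put
$$\mathcal U_0=\mathcal S_0\setminus A,\qquad\mathcal U_1=\mathcal S_1\setminus A,\qquad\mathcal U_2=(\mathcal S_1\cap A)\setminus A_1 .$$
Then $e_j\ge G_c^2$ on $\mathcal U_c$, and $e_j=0$ outside these sets. No move increases $e$.

We show by induction that $e<\ell\Delta_k$ at the end of stage $k$. Consider a round of stage $k$ that starts with $e\ge\ell\Delta_k$, and write $R=R_T$.

**Part 1: the noise is small.** We claim that

$$\sum_c|\mathcal U_c|E_c\le2e/\ell .\tag{11}$$

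For $k=0$ we have $\Pi_0=1$. The two terms of the factor $1+e$ in $E_c$ are then handled by Lemma 1(c) and 1(d), respectively.

For $k\ge1$, the induction hypothesis gives $e<\ell\Delta_{k-1}\le\ell^{24r+2}$. If $\mathcal U_c$ is nonempty, then $\ell\Delta_{k_c}\le G_c^2\le e<\ell\Delta_{k-1}$, so $k\le k_c$. Lemma 1(c) now gives $E_c\le2G_c^2/\ell$, and (11) follows.

**Part 2: the correct moves have large gradients.** Let $\gamma(I)=\operatorname{Cov}(\xi_I,g-\xi^\top x_T^*)$. For $j\in\mathcal U_c$, let $I^j$ be the index set of its move of type $c$. Projecting $g_j$ onto its current scores together with $\xi_{I^j}$ gives
$$g_j=g_j^\circ+\xi_{I^j}^\top\theta_j+g_j^\perp,$$
where $g_j^\circ$ is a combination of the current scores. By Lemma 2 and the definition of $m_c$, we have $\|\theta_j\|^2\le2e_j$ and $\|g_j^\perp\|_P^2\le e_j/\ell$.

For the other active predictors, project onto the current scores only. Condition 2 and (5) give
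$$\Big\|\sum_jg_j^\perp\Big\|_P^2\le be/\ell+\Delta_k\le R/4 .$$
The residual $g-\xi^\top x_T^*$ is orthogonal to every $g_j^\circ$. Therefore
$$R=\operatorname{Cov}(g-\xi^\top x_T^*,g)\le\Big(2e\sum_{j\in\mathcal U_0\cup\mathcal U_1\cup\mathcal U_2}\|\gamma(I^j)\|^2\Big)^{1/2}+\frac R2 .$$
Since $R\ge ae$, some type $c$ satisfies $\sum_{j\in\mathcal U_c}\|\gamma(I^j)\|^2\ge aR/24$.

**Part 3: the round makes progress.** Let $\mathcal J$ be the $|\mathcal U_c|$ highest-ranked moves of this type. All of them are carried out. By Lemma 3(a), the sum of $\|\mu(I)-\gamma(I)\|^2$ over $\mathcal J$, or over $\mathcal U_c$, is at most $4b^2\|\bar x_T-x_T^*\|^2\le CR/\ell$. Lemma 3(b) and (11) then give
$$\sum_{\mathcal J}\|\gamma\|^2\ge\frac13\sum_{\mathcal J}\mathsf{Grad}-\frac{CR}{\ell}\ge\frac13\sum_{\mathcal U_c}\mathsf{Grad}-\frac{CR}\ell\ge\frac1{12}\sum_{\mathcal U_c}\|\gamma\|^2-\frac{CR}\ell\ge\frac{aR}{300}.$$

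Since $m_c\le d_0$, the new sieve contains all the scores in these moves. Hence $R$ falls by at least $aR/(600b)$.

At the start of the stage, $R\le Cq$. If $e\ge\ell\Delta_k$ held to the end of the stage, the final $R$ would be at most $Cq\exp(-\ell^2/C)$. By (5) it would also be at least $a\ell\Delta_k\ge n^{-C}$. This contradiction completes the induction.

**Part 4: Step-Two.** After the last stage, $e<\ell\Delta_{k_*}\le\min_cG_c^2$. So every $\mathcal U_c$ is empty and $e=0$.

Consider the runs of depth $k_c$, for $c\in\{0,2\}$. Lemma 1(c) gives $E_c\le G_c^2/\ell$. Write $\xi_j$ and $\bar x_{T,j}$ for the blocks of predictor $j$. Condition 2, (5) and Lemma 3(a) give
$$\sum_j\|g_j-\xi_j^\top\bar x_{T,j}\|_P^2\le C\Delta_{k_c}\le CG_c^2/\ell .$$

Take $c=2$, $j\in A_1$ and $I=I_j(m_2)\setminus I_j(0)$. The projection of $g_j$ onto $\xi_{I_j(m_2)}$ has squared error at most $G_2^2/\ell$. Let $\theta$ be the $I$-part of its coefficient vector. Then $\|\bar x_{T,I}-\theta\|^2\le CG_2^2/\ell$.

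If $j\notin\mathcal S_1$, then $\theta=0$ and $\mathsf{Coef}_2(I)\le CG_2^2/\ell$. If $j\in\mathcal S_1$, then $\|\theta\|^2\ge(1-C/\ell)G_2^2$ and $\mathsf{Coef}_2(I)\ge(1/2-o(1))G_2^2$. Hence $\widehat{\mathcal S}_1=\mathcal S_1$.

For $j\in A\setminus\mathcal S_1$, the variable $g_j$ lies in the span of $\xi_{I_j(0)}$. The same argument with $c=0$ gives $\widehat{\mathcal S}_0=\mathcal S_0$. ∎

#### B.3. Proof of Theorem 2

Apart from the notation of Section 3, symbols are defined afresh here. Put
$$a'=a(1+1/\ell),\quad b'=b(1-1/\ell),\quad s^2=\frac{b'-a'}4,\quad\eta^2=\min(1-a',b'-1),\quad z=\frac{\sqrt{b'}-\sqrt{a'}}{\sqrt{b'}+\sqrt{a'}} .$$
Then $\rho\le\log(1/z)\le\rho+C/\ell$.

**Proposition 1.** *Let $N=1$, or let $N$ be a multiple of 4 with $\ell^2\le N\le n/2$. Let the integer $0\le k\le C\sqrt\ell$ and $h>0$ satisfy*

$$h^2(\ell N)^{2r}\le1/\ell,\qquad nh^2z^{k(k+1)/(2r)}\le\sqrt N/\ell .\tag{12}$$

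*If $k\ge1$, assume also that*

$$q_1\ge\ell^3,\qquad N\le8\ell^2n/q_1,\qquad h^2\le B\ell^{-14r-1}.\tag{13}$$

*Then there are a number $\theta$ with $|\theta|\asymp hz^k$ and two priors with the following properties.*

*(a) Both priors are supported on models that satisfy Conditions 1 and 2 and have at most $q_1$ nonzero effects. Each nonzero $\beta_j$ with $j\neq1$ is complex, and both of its signal measures in Condition 3 are at least $1/2$.*

*(b) Under the first prior, $\beta_1=0$. Under the second, $\beta_1$ is simple with signal $2|\theta|$ if $N=1$, and complex with both signal measures equal to $|\theta|/\sqrt2$ if $N>1$.*

*(c) The two mixture laws of the sample are at total variation distance $o(1)$.*

*Proof.* **Part 1: a hidden chain.** Fix an integer $J\ge2$ with $(J-a)/(J-1)\le b$. If $k\ge1$, put $q'=\lfloor(q_1-1)/J\rfloor$ and, for $1\le i\le k$,
$$d_i=\lceil n\ell^6z^{-i/r}/q'\rceil,\qquad D_i=q'd_i,\qquad\delta_i=\sqrt{n/D_i}\le\ell^{-3}z^{i/(2r)} .$$
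Let $V_i$ be a $D_i\times N$ matrix with independent $N(0,1/D_i)$ entries, divided into $q'$ blocks $V_{i,l}$ of $d_i$ rows. Let $v\in\mathbb R^N$ be a unit vector and let $U$ be an $N\times m$ matrix with orthonormal columns. Both are chosen in Part 5.

For each observation, draw independent $g_0,\dots,g_k\sim N(0,I_N)$ and set

$$W_i=sV_i(g_{i-1}+g_i)+\sqrt{a'}\,\epsilon_i,\qquad Z=\eta U^\top g_k+\sqrt{1-\eta^2}\,\epsilon_Z,\qquad Y^\circ=h\,v^\top g_0+\epsilon_Y/\sqrt2,\tag{14}$$

where the $\epsilon$'s are independent standard Gaussian noises. By (F1) and (13), the event
$$\mathcal V:\qquad\|V_i^\top V_i-I\|\le\epsilon_V:=C\sqrt{\frac{N+\ell}{n\ell^6}},\qquad\|V_{i,l}\|^2\le C/q'\qquad\text{for all }i,l$$
has probability $1-o(1)$. Both priors are conditioned on $\mathcal V$.

On $\mathcal V$, the spectrum of $\operatorname{Cov}(Z,W)$ lies in $[a',b]$. Indeed, this covariance equals $a'I+\mathcal A\mathcal A^\top$, where
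$$\mathcal A(g,\epsilon)=\Big(\eta U^\top g_k+\sqrt{1-a'-\eta^2}\,\epsilon,\ \big(sV_i(g_{i-1}+g_i)\big)_{i}\Big).$$
By Cauchy–Schwarz and $1-a'+\eta^2\le4s^2$, the first component has squared norm at most $2s^2\|g_k\|^2+4s^2\|\epsilon\|^2$. The other components contribute at most $(1+\epsilon_V)s^2(4\|g\|^2-2\|g_k\|^2)$. So $\|\mathcal A\|^2\le(1+\epsilon_V)(b'-a')\le b-a'$.

**Part 2: the regression coefficients.** Let $\mathbf e_0,\dots,\mathbf e_k$ be the coordinate vectors of $\mathbb R^{k+1}$. Given $(Z,W)$, the vector $(g_0,\dots,g_k)$ has precision matrix
$$\Lambda=I+\frac{s^2}{a'}\sum_{i=1}^k(\mathbf e_{i-1}+\mathbf e_i)(\mathbf e_{i-1}+\mathbf e_i)^\top\otimes V_i^\top V_i+\nu\,\mathbf e_k\mathbf e_k^\top\otimes UU^\top,\qquad\nu=\frac{\eta^2}{1-\eta^2}.$$
Put $(y_0,\dots,y_k)=\Lambda^{-1}(\mathbf e_0\otimes v)$. In the regression of $Y^\circ$ on $(Z,W)$, the coefficient of $W_i$ is $h(s/a')V_i(y_{i-1}+y_i)$, and that of $Z$ is $h\eta(1-\eta^2)^{-1}U^\top y_k$. The residual variance lies in $[1/2,1]$.

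Let $\Lambda_\circ$ be $\Lambda$ with every $V_i^\top V_i$ replaced by $I$. We compute the decay of its inverse, an instance of the phenomenon studied by Demko, Moss and Smith (1984). Conjugate by the signs $(-1)^i$. Then $\Lambda_\circ$ acts as $H=I+(s^2/a')\mathcal L$ on the orthogonal complement of the range of $U$, and as $H+\nu\mathbf e_k\mathbf e_k^\top$ on that range. Here $\mathcal L$ is the Laplacian of the path $\{0,\dots,k\}$.

Since $z+1/z=2+a'/s^2$, the analogue of $H$ on $\mathbb Z$ has inverse kernel $z^{|i-j|}(1-z)/(1+z)$. Summing over the reflections of $j$ about $-1/2$ and $k+1/2$ gives $(H^{-1})_{ij}\asymp z^{|i-j|}$. By the Sherman–Morrison formula, the entries of $(H+\nu\mathbf e_k\mathbf e_k^\top)^{-1}$ are $O(z^{|i-j|})$, and its $(k,0)$ entry is
$$\frac{(H^{-1})_{k0}}{1+\nu(H^{-1})_{kk}}\asymp z^k .$$

For block matrices, define $\|M\|_*=\max_{i,j}z^{-|i-j|}\|M_{ij}\|$. Then $\|MM'\|_*\le(k+1)\|M\|_*\|M'\|_*$ and $\|\Lambda-\Lambda_\circ\|_*\le C\epsilon_V$. Since $(k+1)^2\le C\ell$ and $\epsilon_V\le C\ell^{-3}$, the Neumann series gives $\|\Lambda^{-1}-\Lambda_\circ^{-1}\|_*\le C\ell\epsilon_V$. Consequently $\|y_i\|\le Cz^i$, and the coefficient of $Z$ is

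$$\theta\,U^\top v+\lambda_Z,\qquad|\theta|\asymp hz^k,\qquad\|\lambda_Z\|\le Ch\ell\epsilon_V,\tag{15}$$

where $\theta$ does not depend on $V$, $U$ or $v$.

**Part 3: embedding in model (1).** Predictor 1 has scores $Z$. Every other predictor has one independent standard normal score, called its anchor. If $k\ge1$, choose $q'$ disjoint groups of $J$ of these other predictors. Replace each coordinate $\omega$ of block $l$ of $W_i$ by the $J$-vector
$$J^{-1/2}\omega\mathbf 1+N\Big(0,\ \frac{J-a'}{J-1}\big(I-\mathbf 1\mathbf 1^\top/J\big)\Big),$$
with independent added noise, and give one entry to each predictor of group $l$.

The joint covariance of all scores still has spectrum in $[a',b]$. The scores of a single predictor have covariance between $I$ and $(1+1/\ell)I$, because the terms involving $V_{i,l}$ contribute at most $C/q'$. This proves Condition 2.

Next set $X_j=\sum_l\sqrt{\mu_{jl}}\,\xi_{jl}f_{jl}$, where the $\xi_{jl}$ are the scores and the functions $\mathscr K_jf_{jl}$ are orthonormal in $\mathbb H_{1j}$. Such functions exist because the range of $\mathscr K_j$ is dense in $\mathbb H_j$ and $\mathbb H_{1j}$ has finite codimension. Take $\mu_{jl}=1$ for anchors, $(\ell d_i)^{-2r}$ for scores from $W_i$, and $(\ell N)^{-2r}$ for $Z$.

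There is one exception. If $N=1$, take $X_1=Zf$, where $\mathscr K_1f$ has norm 1 and inner product at least $1/2$ with a unit vector of $\mathbb H_{01}$.

A block of at most $d$ eigenvalues equal to $(\ell d)^{-2r}$ contributes at most $\ell^{-1}\lambda^{-1/(2r)}$ to the trace in Condition 1. An eigenvalue equal to 1 contributes at most $\lambda^{-1/(2r)}$. The trace is therefore at most $\{1+C(k+1)/\ell\}\lambda^{-1/(2r)}\le\tau\lambda^{-1/(2r)}$.

Define the response by
$$Y=Y^\circ-\lambda_Z^\top Z+\theta Z\,\mathbf 1\{N=1\}+\tfrac12\sum(\text{anchors of the grouped predictors}).$$
This is a model of the form (1) with $\sigma\le1$. For a grouped predictor, the squared $\mathbb H_j$-norm of the coefficient is at most
$$\frac14+C\sum_{i=1}^k\frac{h^2z^{2i}}{q'}(\ell d_i)^{2r}\le\frac14+\frac{Ckh^2\ell^{14r}}{B}\le1 .$$
Its anchor makes both signal measures at least $1/2$. By (12), $\|\beta_1\|_{\mathbb H_1}^2\le C/\ell$, where for $N=1$ we take $\beta_1\in\mathbb H_{01}$. This proves (a).

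Call the sample *ideal* if the term $-\lambda_Z^\top Z$ is omitted from $Y$. Given the parameters, the Kullback–Leibler divergence between the ideal and actual samples is at most
$$n\|\lambda_Z\|^2\le Ch^2(N+\ell)/\ell^4=o(1).$$
It therefore suffices to prove (c) for ideal samples. For these we may also drop the conditioning on $\mathcal V$.

**Part 4: the chain carries little information about $v$.** Stack the $n$ observations as the rows of $\mathbf g_i$, $\mathbf W_i$ and $\mathbf Y^\circ$, and integrate out the $V_i$. Given the $\mathbf g$'s, the columns of $\mathbf W_i/\sqrt{a'}$ are independent with law $N(0,I+A_i)$, where
$$A_i=\frac{s^2F_iF_i^\top}{a'D_i},\qquad F_i=\mathbf g_{i-1}+\mathbf g_i .$$
Put $S_i=\mathbf W_i\mathbf W_i^\top/(a'D_i)$. Let $\mathcal K$ be the convex set of $n\times N$ matrices with operator norm at most $C\sqrt n$. By (F1), with probability $1-o(1)$ we have $\mathbf g_i\in\mathcal K$ and $\|S_i-I\|\le C\delta_i$ for all $i$. This event does not involve $U$ or $v$, and we condition on it.

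Let $Q_v$ be the resulting law of $\mathsf M=(\mathbf W,\mathbf g_k,\mathbf Y^\circ)$. We claim that for all unit vectors $v,v'$,

$$\mathrm{KL}(Q_v\,\|\,Q_{v'})\le Cnh^2\prod_{i=1}^k(C\delta_i)^2\le C\sqrt N/\ell .\tag{16}$$

The second inequality follows from (12) and $(C\delta_i)^2\le z^{i/r}$. The first uses a weak-coupling argument of the kind familiar for spin systems (Otto and Reznikoff, 2007).

Given $\mathbf W$, the density of the $\mathbf g$'s on $\mathcal K^{k+1}$ is proportional to

$$\exp\Big\{-\frac12\sum_{i=0}^k\|\mathbf g_i\|_F^2+\sum_{i=1}^k\varphi_i(\mathbf g_{i-1}+\mathbf g_i)\Big\},\tag{17}$$

where $\varphi_i(F_i)=-\frac{D_i}2\Psi_i(A_i)$ and $\Psi_i(A)=\log\det(I+A)+\operatorname{tr}\{(I+A)^{-1}S_i\}$.

We first bound the Hessian of $\varphi_i$ on $2\mathcal K$, where $\|A_i\|\le C\delta_i^2$. The gradient of $\Psi_i$ is $(I+A)^{-1}(I+A-S_i)(I+A)^{-1}$, which has operator norm at most $C\delta_i$. Its second derivative in a direction $H$ is at most $C\|H\|_F^2$ in absolute value. Along the line $F_i+tE$, the first derivative of $A_i$ has Frobenius norm at most $C\sqrt n\|E\|_F/D_i$, and the second has nuclear norm at most $C\|E\|_F^2/D_i$. Hence
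$$\|\nabla^2\varphi_i\|\le CD_i\big(n/D_i^2+\delta_i/D_i\big)\le C\delta_i .$$

Under (17), the $\mathbf g_i$ form a Markov chain. Let $\pi_x$ be the law of $(\mathbf g_0,\dots,\mathbf g_{i-1})$ given $\mathbf g_i=x$. By the Hessian bound, $\pi_x$ satisfies the hypothesis of (F2), and $\|\nabla\log(d\pi_x/d\pi_{x'})\|\le C\delta_i\|x-x'\|_F$. So the transition from $\mathbf g_i$ to $\mathbf g_{i-1}$ is $C\delta_i$-Lipschitz in $W_2$. Composing these transitions, the law $\mathsf K(x)$ of $\mathbf g_0$ given $\mathbf g_k=x$ satisfies
$$W_2\big(\mathsf K(x),\mathsf K(x')\big)\le\|x-x'\|_F\prod_{i=1}^k(C\delta_i).$$

For $v\ne v'$, let $O$ be the reflection with $Ov=v'$. The density (17) and the set $\mathcal K$ are invariant when every $\mathbf g_i$ is multiplied by $O$ on the right. Thus $\mathbf g_0\sim\mathsf K(x)$ implies $\mathbf g_0O\sim\mathsf K(xO)$.

Given $\mathbf W$ and $\mathbf g_k=x$, the laws of $\mathbf Y^\circ$ under $v$ and $v'$ are therefore those of $h\mathbf g_0v+N(0,I/2)$ with $\mathbf g_0\sim\mathsf K(x)$ and $\mathbf g_0\sim\mathsf K(xO)$, respectively. By coupling and convexity, their divergence is at most $h^2W_2^2(\mathsf K(x),\mathsf K(xO))$. Since $I-O$ has rank one, $\|x-xO\|_F^2\le Cn$. The law of $(\mathbf W,\mathbf g_k)$ does not depend on $v$, so (16) follows.

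**Part 5: the two priors.** The ideal sample is a function of $(\mathsf M,U)$ and independent noise.

If $N=1$, take $U=1$, with $v=-1$ under the first prior and $v=1$ under the second. The coefficient of $Z$ is $\theta(v+1)$, which gives (b). Pinsker's inequality and (16) give (c).

If $N>1$, we use the hidden matching argument of Gavinsky et al. (2008). Let $x$ be uniform on $\{\pm1\}^N$ and put $v=x/\sqrt N$. Independently, choose $m=N/4$ disjoint pairs $i_l<j_l$ uniformly at random. Let $U$ have columns $(\mathbf e_{i_l}-w_l\mathbf e_{j_l})/\sqrt2$, where now the $\mathbf e_i$ are the coordinate vectors of $\mathbb R^N$.

Under the first prior, take $w_l=x_{i_l}x_{j_l}$, so that $U^\top v=0$. Under the second, take $w_l=-x_{i_l}x_{j_l}$, so that $\|U^\top v\|^2=1/2$. This gives (b).

For (c), it suffices to show that, given $\mathsf M$ and the pairs, the law of $(x_{i_l}x_{j_l})_{l\le m}$ is on average within $o(1)$ of uniform in total variation. The reason is that the uniform law is invariant under a global sign change.

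Let $f$ be the density of $x$ given $\mathsf M$, relative to the uniform law, and put $A=\sqrt{N/\ell}\ge\sqrt\ell$. By (16), the mutual information $\mathbb E\int f\log f$ is at most $C\sqrt N/\ell$. Since $f\log f\ge-1$, the expected posterior mass of $\{f>e^A\}$ is at most $(C\sqrt N/\ell+1)/A=o(1)$. We may therefore replace $f$ by $f\mathbf 1\{f\le e^A\}$.

The Fourier coefficients of the induced density of $(x_{i_l}x_{j_l})_l$ are the $\hat f(S)$ for which $S$ is a union of chosen pairs. Averaged over the pairs, the squared $L^2$ distance between this density and its mean is
$$\sum_{l=1}^m\frac{\binom ml}{\binom N{2l}}\sum_{|S|=2l}\hat f(S)^2\le\sum_{l=1}^m\Big(\frac{el}N\Big)^l\sum_{|S|=2l}\hat f(S)^2 .$$

For $l\le A$, apply (F3) with $\vartheta=l/A$ and use $\|f\|_{1+\vartheta}^2\le e^{2A\vartheta}$. The inner sum is then at most $(eA/l)^{2l}$, so these terms total at most $\sum_{l\ge1}(e^3/\ell)^l=o(1)$.

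For $l>A$, use $\sum_S\hat f(S)^2\le e^A$ and the log-convexity of $l\mapsto(el/N)^l$. These terms total at most
$$e^A\max\big\{(eA/N)^A,\ (e/4)^{N/4}\big\}=o(1).$$
This proves (c). ∎

*Proof of Theorem 2.* The two priors of Proposition 1 give predictor 1 different types. If both satisfy Condition 3, every estimator has worst-case error probability at least $1/2-o(1)$. It remains to choose $(N,k,h)$.

*Noise terms.* Take $k=0$. The choice $N=1$, $h^2=1/(n\ell)$ satisfies (12) and gives $\theta^2\ge\ell^{-C}/n$. The choice $N=4\lceil n^{2/(4r+1)}\rceil$, $h^2=\ell^{-1}(\ell N)^{-2r}$ also satisfies (12) and gives $\theta^2\ge\ell^{-C}n^{-4r/(4r+1)}$.

*Design terms.* If $q_1<\ell^3$, then $B\le\ell^{6r+3}/n$, and the noise terms already prove the theorem. Otherwise take $h^2=B\ell^{-14r-1}$ and $k=\lceil\sqrt{2rL/\rho}\,\rceil$, where
$$N=1,\quad L=\log_+(nB)\qquad\text{for simple effects},$$
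$$N=4\lceil\ell^2B^{-1/(2r)}\rceil,\quad L=\log_+\big(nB^{1+1/(4r)}\big)\qquad\text{for complex effects}.$$
Since $1\le B^{-1/(2r)}\le n/q_1$ and $z^{k^2/(2r)}\le e^{-L}$, the hypotheses of Proposition 1 hold. Moreover,
$$\theta^2\asymp h^2z^{2k}\ge\ell^{-C}Be^{-\sqrt{8r\rho L}} .$$
In the first case $L=L_0(1)$, and in the second $L\le L_1(1)+\log2$.

For each type of effect, use whichever construction has the larger $|\theta|$. Its squared signal is at least $\ell^{-C^*}\Gamma_0(1)$ for simple effects and $\ell^{-C^*}\Gamma_1(1)$ for complex effects. Under the corresponding hypothesis of the theorem, both priors therefore satisfy Condition 3. ∎
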